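\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{The Error of Sample Cross-Covariances to Leading Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

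\begin{document}
\maketitle

\begin{abstract}
We determine the operator-norm error of a sample cross-covariance matrix to
leading order, with no dependence on the ambient dimensions. For sub-Gaussian
vectors with any joint law, the error lies between the maximum and the sum of
three explicit quantities, up to a lower-order remainder. A variational formula
gives its distribution to the same accuracy. For Gaussian data the leading term
is deterministic, and we find the asymptotically best constants, $1/\sqrt5$ and
$1$, in its comparison with the effective-rank rate.
\end{abstract}

\section{Introduction}

The operator-norm error of a sample covariance matrix is understood at two
levels of precision. Koltchinskii and Lounici \cite{KL} found its order of
magnitude. With $N$ Gaussian observations of covariance $\Sigma$, the expected
error is comparable to $\|\Sigma\|(\sqrt{r/N}+r/N)$, where
$r=\tr(\Sigma)/\|\Sigma\|$ is the effective rank, and the upper bound persists
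for sub-Gaussian data. In the Gaussian case, Han \cite{Han} then identified the
expected error up to a factor $1+O(r^{-1/2})$, and deduced the asymptotically
optimal upper bound $\|\Sigma\|(2\sqrt{r/N}+r/N)$.

For cross-covariances, the first level was reached recently. Let $X$ and $Y$ be
centered sub-Gaussian vectors, possibly dependent, with covariances
$\Sigma_X,\Sigma_Y$, effective ranks $r_X,r_Y$ and sub-Gaussian constants
$K_X,K_Y$. Given $N$ independent copies $(X_i,Y_i)$ of the pair, put
\[
\Delta:=\frac1N\sum_{i=1}^N X_iY_i^\top-\E XY^\top .
\]
Chen and Sanz-Alonso \cite[Theorem 2.1]{CSA} proved that, for $u\ge1$ and
outside an event of probability $e^{-u}$,
\begin{equation}\label{eq:CSA}
\|\Delta\|\lesssim\cE(u):=K_XK_Y(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}
\bigg(\sqrt{\frac{r_X+r_Y+u}{N}}+\frac{\sqrt{(r_X+u)(r_Y+u)}}{N}\bigg).
\end{equation}
They also proved that $\E\|\Delta\|\asymp\cE(1)$ for jointly Gaussian pairs.

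The bound \eqref{eq:CSA} has an unspecified constant, carries the factor
$K_XK_Y$, and sees only the marginal laws. It cannot be reversed for general
sub-Gaussian pairs: if $X$ and $Y$ are never nonzero together, then $\Delta=0$.
Under the same hypotheses, we give two-sided bounds that identify the leading
term of $\|\Delta\|$ for every joint law. The remainder is negligible compared
with $\cE(u)$ as soon as two of the three numbers $N,r_X,r_Y$ are much larger
than $u$.

\section{Main Results}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the
semidefinite order. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to
positive universal constants. For $\alpha\in\{1,2\}$, let $\|Z\|_{\psi_\alpha}$
be the infimum of all $t>0$ with $\E\exp(|Z/t|^\alpha)\le2$.

Our standing assumptions are those of \cite{CSA}. The pair $(X,Y)$ is centered
and has law $\mu$ on $\R^d$, where $d=d_X+d_Y$. The matrices $\Sigma_X,\Sigma_Y$
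are nonzero. For all $x$ we have
$\|\langle X,x\rangle\|_{\psi_2}\le K_X\|\langle X,x\rangle\|_{L_2}$, and
likewise for $Y$. All three theorems below have the remainder
\[
\cR(u):=\min\{1,u/r_*\}^{1/50}\,\cE(u),\qquad r_*:=\med\{N,r_X,r_Y\}.
\]
The first theorem is stated in terms of
\[
a:=\frac{\big\|\E\|Y\|^2XX^\top\big\|^{1/2}}{\sqrt N},\qquad
b:=\frac{\big\|\E\|X\|^2YY^\top\big\|^{1/2}}{\sqrt N},\qquad
L:=\max_{i\le N}\frac{\|X_i\|\|Y_i\|}{N}.
\]

\begin{theorem}\label{thm:explicit}
Let $u\ge1$. With probability at least $1-e^{-u}$,
\[
\max\{a,b,L\}-C\cR(u)\le\|\Delta\|\le a+b+L+C\cR(u).
\]
Consequently,
$\max\{a,b,\E L\}-C\cR(1)\le\E\|\Delta\|\le a+b+\E L+C\cR(1)$.
\end{theorem}

The second theorem closes the gap between the maximum and the sum. Define
\[
U:=\frac1{\sqrt N}\begin{pmatrix}X&0\\0&Y\end{pmatrix}\in\R^{d\times2},\qquad
J:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
M:=UJU^\top=\frac1N\begin{pmatrix}0&XY^\top\\YX^\top&0\end{pmatrix},
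\]
and regard $U$ and $M$ as functions on $(\R^d,\mu)$. Call a Borel set
$B\subset\R^d$ \emph{$z$-admissible} if some deterministic symmetric matrix
$A\succ0$ satisfies
\begin{equation}\label{eq:adm}
A\succ M\ \text{ on }B,\qquad A+N\,\E\big[M(A-M)^{-1}M\,\one_B\big]\preceq zI.
\end{equation}
Let $F(z):=\sup\{\mu(B)^N:B\text{ is $z$-admissible}\}$, with $\sup\emptyset=0$.

\begin{theorem}\label{thm:law}
For all $u\ge1$ and $z\in\R$,
\[
F\big(z-C\cR(u)\big)-e^{-u}\le\Pp(\|\Delta\|\le z)\le F\big(z+C\cR(u)\big)+e^{-u}.
\]
\end{theorem}

For Gaussian data, $F$ is essentially a step function. To locate the step,
define for $2\times2$ matrices $Q\succeq0$
\[
\rho(Q):=Q_{12}+\sqrt{Q_{11}Q_{22}},\qquad
\Psi(Q):=(J-Q)^{-1}-J\quad\text{if }\rho(Q)<1.
\]
With $Q_A:=\E\,U^\top A^{-1}U$, set
\begin{equation}\label{eq:Lambda}
\Lambda:=\inf\Big\{\lambda_{\max}\big(A+N\,\E\,U\Psi(Q_A)U^\top\big):
A\succ0,\ \rho(Q_A)<1\Big\}.
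\end{equation}
The matrix $N\,\E\,U\Psi U^\top$ has diagonal blocks $\Psi_{11}\Sigma_X$ and
$\Psi_{22}\Sigma_Y$ and upper right block $\Psi_{12}\E XY^\top$. Thus $\Lambda$
depends only on $N$ and the joint covariance.

\begin{theorem}\label{thm:gauss}
Let $(X,Y)$ be jointly Gaussian and let $u\ge1$. Then
$|\|\Delta\|-\Lambda|\le C\cR(u)$ with probability at least $1-e^{-u}$, and
\[
\big|\E\|\Delta\|-\Lambda\big|\le Cr_*^{-1/50}\Lambda .
\]
Moreover, with $p:=\sqrt{r_X/N}$ and $q:=\sqrt{r_Y/N}$,
\begin{equation}\label{eq:constants}
\frac1{\sqrt5}\le\frac{\Lambda}{(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}(p+q+pq)}\le1,
\end{equation}
and each of the two constants is approached along a sequence with
$r_*\to\infty$.
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item \emph{Comparison with \cite{CSA}.} The proof shows that
$a+b+L\lesssim\cE(u)$ on the event in Theorem~\ref{thm:explicit}, so the theorem
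contains \eqref{eq:CSA} for every $u$. The unspecified constant and the factor
$K_XK_Y$ now affect only the remainder, and the lower bound covers every
sub-Gaussian pair. Theorem~\ref{thm:gauss} turns $\E\|\Delta\|\asymp\cE(1)$ into
an asymptotic equality.

Correlation does not change the order of the Gaussian error, but it does change
the leading term. Take $\Sigma_X=\Sigma_Y=I_N$. If $X=Y$, then $\|\Delta\|\to3$
by the Bai--Yin law \cite{BY}. If $X$ and $Y$ are independent, the choice
$A=\sqrt3I$ gives $\Lambda\le3\sqrt3/2<3$.

\item \emph{Sharpness.} For $X=Y\sim\mathcal N(0,I_N)$, each of $a,b,L$ tends to
$1$. Hence no coefficient in $a+b+L$ can be reduced. In the same example, with
probability at least $e^{-CN}$ the first coordinate of every observation lies
in $[3,4]$. Given this event, $\|\Delta\|\ge8$, while $a+b+L\to3$ in
probability. So the range $u\ll r_*$ in which the remainder is negligible cannot
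be enlarged in general.

A distribution function is needed in Theorem~\ref{thm:law}. Indeed, multiply the
vector in the last example by $10$, independently, with probability $1/N$. By
Theorem~\ref{thm:explicit}, the events $\{\|\Delta\|\le4\}$ and
$\{\|\Delta\|\ge99\}$ then have limiting probabilities $1/e$ and $1-1/e$.

We have not optimized the exponent $1/50$, and for Gaussian $X=Y$ the remainder
in \cite{Han} is smaller. When $r_*$ is bounded, our lower bounds may be vacuous,
whereas the Gaussian lower bound of \cite{CSA} still applies. Some remainder is
unavoidable there: if $X=Y$ is a random sign, then $\Delta=0$ and $a=N^{-1/2}$.

\item \emph{Earlier work.} The expectation form of \eqref{eq:CSA} appeared in
\cite{CSA2}. The closest predecessor of our results is \cite{Han}, which treats
Gaussian $X=Y$ by a min-max comparison; see also \cite{Sto}. Sharp leading terms
for broad classes of random matrices follow from intrinsic freeness and
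universality \cite{BBvH,BCSvH,BvH}; see also \cite{BKNPW}. The errors in
\cite{BBvH,BCSvH,BvH} depend on the ambient dimension, and the Gaussian
approximation in \cite{BvH} needs each summand to be much smaller than the sum.
For covariance matrices in the proportional regime, sharp edge or local results
for dependent coordinates are proved in \cite{CT,FMPW,MM}. These assume tail
bounds for projections or concentration of quadratic forms, which
sub-Gaussianity does not imply.

\item \emph{Origin of the ideas.} The expression $a+b+L$ has the shape of
Voiculescu's inequality for free sums \cite{Voi}, in its operator-valued form
\cite{Jun}. Formulas \eqref{eq:adm} and \eqref{eq:Lambda} are modeled on Lehner's
formula \cite{Leh}; Wishart-type versions appear in \cite{PvH,MS}. No free
probability is used in the proofs. The upper bound builds on the barrier method
\cite{BSS,SV} and on the regularity shifts of \cite{CT}; see \cite{Tail} for
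another recent sharp use of that method. Making a resolvent approximately a
martingale by moving its argument is the method of characteristics; see
\cite{vSW}. Here the barrier is a matrix, the updates are indefinite, and the
inverse is controlled in every fixed direction. This control replaces
concentration of quadratic forms. The lower bound uses the classical
leave-one-out computation \cite{BS}, together with conditioning on
$\{\|\Delta\|\le z\}$.
\end{enumerate}
\end{remark}

\paragraph{Normalization.}
Let $U_i,M_i$ be the values of $U,M$ at $(X_i,Y_i)$, and put
\[
H:=\sum_{i=1}^N(M_i-\E M),\qquad
\Omega_B:=\{(X_i,Y_i)\in B\text{ for all }i\le N\}.
\]
The spectra of $M$ and $H$ are symmetric about zero, and
$\lambda_{\max}(H)=\|H\|=\|\Delta\|$.

Fix $u\ge1$ and a large universal constant $C_1$, which is chosen last. Set
$r_X':=r_X+C_1u$, $r_Y':=r_Y+C_1u$, and
\[
n:=\med\{N,r_X',r_Y'\},\quad m:=\max\{N,n\},\quad \tau:=(nm)^{-1/2},\quad
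\eps:=(u/n)^{1/50},\quad v:=\eps^{45}n .
\]
We will often use
\[
\tau\le1/n,\qquad N\tau^2\le1/n,\qquad n\tau^2=1/m,\qquad 1/n\le\eps^{50}.
\]
Note that $n\ge\max\{r_*,C_1u\}$ and $v\ge\max\{C_1^{1/10}u,\,n^{1/10}\}$. By
taking $C_1$ large we may therefore assume that $\eps$ is as small as needed and
that, for any prescribed constants $c,C$,
\begin{equation}\label{eq:absorb}
Cn^C\exp(-c\eps^{44}n)\le e^{-v},\qquad Cn^Ce^{-v}\le e^{-u}.
\end{equation}

Multiplying $X$ by $s>0$ and $Y$ by $t>0$ multiplies
$\Delta,M,a,b,L,\cE,\Lambda$ and the level $z$ in \eqref{eq:adm} by $st$. To see
this for $\Lambda$, replace $A$ by $stA$ and use $\Psi(VQV)=V^{-1}\Psi(Q)V^{-1}$
for $V=\diag(\sqrt{s/t},\sqrt{t/s})$. We may thus assume that
\[
K_X^2\|\Sigma_X\|=c_0N\tau\alpha_X,\qquad \alpha_X:=\min\{1,n/r_X'\},
\]
and likewise for $Y$, where $c_0\le1$ is fixed in Lemma~\ref{lem:quad}. Let
$\Gamma$ be the matrix
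$\diag(\alpha_X\Sigma_X/\|\Sigma_X\|,\alpha_Y\Sigma_Y/\|\Sigma_Y\|)$ with its zero
eigenvalues replaced by $1/d$. Then each column $\xi$ of $U$ satisfies
\begin{equation}\label{eq:setting}
\|\langle\xi,x\rangle\|_{\psi_2}^2\le c_0\tau\langle x,\Gamma x\rangle
\ \text{ for all }x\in\R^d,\qquad 0\prec\Gamma\preceq I,\qquad\tr\Gamma\le3n .
\end{equation}
Sections~\ref{sec:upper} and~\ref{sec:lower} use nothing about $\mu$ except
\eqref{eq:setting}. This condition survives multiplication of $(X,Y)$ by an
indicator.

The number $(\tau^2\alpha_X\alpha_Y)^{-1}$ is the product of the two largest of
$N,r_X',r_Y'$, so it is comparable to $Nr_X'+Nr_Y'+r_X'r_Y'$. It follows that
\begin{equation}\label{eq:scale}
(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}(p+q+pq)\lesssim1,\qquad
\cE(u)\gtrsim1/C_1,\qquad\eps\lesssim C_1\cR(u).
\end{equation}
It is therefore enough to prove the theorems with remainder $C\eps$. In the
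proofs, no implicit constant depends on $C_1$. Lemma~\ref{lem:quad}(d) gives
$a,b\lesssim1$, and we fix a universal constant $z_0\ge a+b+3$.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
We first check that $B_\ell:=\{\|M\|\le\ell\}$ is $z$-admissible for every
$z>a+b+\ell$. Take $a'>a$ and $b'>b$, and put
$A_0:=\diag(b'I_{d_X},a'I_{d_Y})$ and $A:=A_0+\ell I$. On $B_\ell$ we have
$A-M\succeq A_0$, and so
\[
A+N\,\E[M(A-M)^{-1}M\one_{B_\ell}]
\preceq A+\diag\Big(\frac{\E\|Y\|^2XX^\top}{Na'},\frac{\E\|X\|^2YY^\top}{Nb'}\Big)
\preceq(a'+b'+\ell)I .
\]
Since $\|M\|\le\|U\|^2$, Lemma~\ref{lem:quad}(c) gives $\Pp(L>1)\le e^{-v}$. Apply
Proposition~\ref{prop:upper} to $B_\ell$ for each
$\ell\in\eps\mathbb Z\cap[0,2]$. Outside an event of probability $Ce^{-v}/\eps$,
we obtain $L\le1$ and
\[
\|H\|\le a+b+L+C\eps\le z_0-1 .
\]

Next apply Proposition~\ref{prop:lower} for each $z\in\eps\mathbb Z\cap[0,z_0]$.
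Outside a further event of probability $Ce^{-v}/\eps$, the following holds for
all these $z$. If $\|H\|\le z$, then $\Omega_B$ occurs for some
$z'$-admissible set $B$ with $z'=z+C\eps$ and $N\mu(B^c)\le v$. On such a set,
$M\prec A\preceq z'I$. This gives $L\le z'$ and
\[
M(A-M)^{-1}M\succeq M(z'I-M)^{-1}M\succeq M^2/z'+M^3/z'^2\quad\text{on }B.
\]
The matrix $M^2$ is block diagonal, and the diagonal blocks of $M^3$ vanish.
Hence \eqref{eq:adm} implies $N\|\E M^2\one_B\|\le z'^2$. By
Lemma~\ref{lem:quad}(d),
\[
\max\{a,b\}^2=N\|\E M^2\|\le z'^2+C(v/n)^{1/2}\le z'^2+\eps^2 .
\]
Choosing the smallest grid point $z\ge\|H\|$ yields
$\max\{a,b,L\}\le\|H\|+C\eps$. The total failure probability is at most $e^{-u}$
by \eqref{eq:absorb}. Since $\cR(u)\le u^2\cR(1)$, integration in $u$ gives the
bounds in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
For $0\le z\le z_0$, Propositions~\ref{prop:upper} and~\ref{prop:lower} give
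\begin{equation}\label{eq:levy}
\Pp(\|H\|\le z+C\eps)\ge F(z)-3e^{-v},\qquad
\Pp(\|H\|\le z)\le F(z+C\eps)+3e^{-v}.
\end{equation}
Both inequalities are trivial for $z<0$. They also hold for $z>z_0$, because
$B_1$ is $z_0$-admissible, $\mu(B_1)^N\ge1-e^{-v}$, and
Proposition~\ref{prop:upper} applies to $B_1$. Now use \eqref{eq:absorb} and
\eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Proposition~\ref{prop:gauss} and \eqref{eq:levy} give
$\Pp(|\|H\|-\Lambda|>C\eps)\le8e^{-v}\le e^{-u}$. The inequalities
\eqref{eq:constants} are proved in Lemma~\ref{lem:Lambda}. They show that
$\Lambda\asymp\cE(1)$, so integration in $u$ gives the bound in expectation.

For $X=Y\sim\mathcal N(0,I_N)$ we have $\|\Delta\|\to3=p+q+pq$ by \cite{BY}, and
hence $\Lambda\to3$. So the upper constant is optimal.

For the lower constant, let $N>4$ and let $X,Y$ be independent, both with
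covariance $\diag(1,\sigma,\dots,\sigma)$. Here $\sigma=(N/4-1)/N^2$ is repeated
$N^2$ times. Then $r_*=N/4$ and $p+q+pq=5/4$. Fix $s>\sqrt5/4$ and $\alpha>0$,
and let $A$ be block diagonal with both blocks equal to
$\diag(\alpha,s,\dots,s)$. As $N\to\infty$, we have $Q_A\to I/(4s)$, so both
diagonal entries of $\Psi(Q_A)$ tend to $4s/(16s^2-1)<s$. Since
$\E XY^\top=0$ and $\sigma\to0$, the objective in \eqref{eq:Lambda} tends to $s$
if $\alpha$ is small enough. Hence $\limsup\Lambda\le\sqrt5/4=(5/4)/\sqrt5$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

This section shows that a sample contained in an admissible set has small error.

\begin{proposition}\label{prop:upper}
If $z\le z_0$ and $B$ is $z$-admissible, then
$\Pp(\{\|H\|>z+C\eps\}\cap\Omega_B)\le2e^{-v}$.
\end{proposition}

The main work is in Lemma~\ref{lem:barrier}. We prepare for it with two
elementary lemmas. The first uses the Gaussian linearization of \cite{HKZ}.

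\begin{lemma}\label{lem:quad}
If $c_0$ is a small enough universal constant, then \eqref{eq:setting} implies
the following, for every deterministic $D\succeq0$ and every Borel set $B$.
\begin{enumerate}
\item[(a)] $\E\exp(\tr U^\top DU)\le\exp(\tau\tr(\Gamma D)/6)$, provided that
$\tau\|\Gamma^{1/2}D\Gamma^{1/2}\|\le4$.
\item[(b)] $\|\tr U^\top DU\|_{\psi_1}\le\tau\tr(\Gamma D)$. In particular,
$\big\|\|U^\top x\|^2\big\|_{\psi_1}\le\tau\|x\|^2$ for $x\in\mathbb C^d$,
$\big\|\|U\|^2\big\|_{\psi_1}\le3n\tau$, and $N\,\E\|U\|^4\lesssim n$.
\item[(c)] $N\,\Pp(\|U\|>1)\le e^{-v}$.
\item[(d)] $N\|\E M^2\|\le N\big\|\E\|U\|^2UU^\top\big\|\lesssim1$, and
$N\|\E M\one_B\|+N\|\E M^2\one_B\|\lesssim(N\mu(B)/n)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be a column of $U$ multiplied by an independent random sign. Then
$\E e^{\langle\xi,x\rangle}\le\exp(Cc_0\tau\langle x,\Gamma x\rangle)$. With an
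independent $g\sim\mathcal N(0,I_d)$,
\[
\E e^{2\langle\xi,D\xi\rangle}=\E e^{2\langle\xi,D^{1/2}g\rangle}
\le\E\exp\big(4Cc_0\tau\langle g,D^{1/2}\Gamma D^{1/2}g\rangle\big)
\le\exp\big(8Cc_0\tau\tr(\Gamma D)\big),
\]
as long as $4Cc_0\tau\|\Gamma^{1/2}D\Gamma^{1/2}\|\le1/4$. The Cauchy--Schwarz
inequality over the two columns gives (a). Applying (a) to
$D/(\tau\tr\Gamma D)$ gives (b). Applying it to $(4/\tau)I$ gives
\[
N\,\Pp(\|U\|>1)\le Ne^{-4/\tau+2n}\le me^{-2\sqrt{nm}}
\le me^{-\sqrt m}e^{-n}\le e^{-v}.
\]
For (d), note that $\pm M\preceq UU^\top$ and $M^2\preceq\|U\|^2UU^\top$. For a
unit vector $x$, (b) and H\"older's inequality give
$N\,\E\|U\|^2\|U^\top x\|^2\lesssim Nn\tau^2\le1$ and
\[
N\,\E(1+\|U\|^2)\|U^\top x\|^2\one_B\lesssim N\tau\mu(B)^{1/2}
\le(N\mu(B)/n)^{1/2}.\qedhere
\]
\end{proof}

For a $2\times2$ matrix $Q\succeq0$, let
$\rho_-(Q):=Q_{12}-\sqrt{Q_{11}Q_{22}}$. The eigenvalues of $JQ$ are $\rho(Q)$ and
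$\rho_-(Q)$, and $-\tr Q\le\rho_-(Q)\le0\le\rho(Q)\le\tr Q$. The matrix $J-Q$ is
invertible exactly when $\rho(Q)\ne1$, and then
\begin{equation}\label{eq:inverse}
(J-Q)^{-1}=\frac1{(1-\rho(Q))(1-\rho_-(Q))}
\begin{pmatrix}Q_{22}&1-Q_{12}\\1-Q_{12}&Q_{11}\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:two}
If $0\preceq Q\preceq Q'$, then $\rho(Q)\le\rho(Q')$. If in addition
$\rho(Q')<1$, then $0\preceq\Psi(Q)\preceq\Psi(Q')$. For $T\succ0$ and
$Q=U^\top T^{-1}U$, we have $T\succ M$ if and only if $\rho(Q)<1$, and in that
case $M(T-M)^{-1}M=U\Psi(Q)U^\top$.
\end{lemma}

\begin{proof}
The first claim follows from $2\rho(Q)=\inf_{t>0}\langle x_t,Qx_t\rangle$, where
$x_t=(t,1/t)$. Along the segment $Q_t$ from $Q$ to $Q'$, the derivative of
$\Psi$ is $(J-Q_t)^{-1}(Q'-Q)(J-Q_t)^{-1}\succeq0$. Together with $\Psi(0)=0$,
this proves the second claim. Finally, $T^{-1/2}MT^{-1/2}$ and $JQ$ have the same
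nonzero eigenvalues, and
\[
M+M(T-M)^{-1}M=M(I-T^{-1}M)^{-1}=UJ(I-QJ)^{-1}U^\top=U(J-Q)^{-1}U^\top.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:barrier}
Suppose that $\|U\|\le1$ almost surely. Let $A\succeq\eps I$ be deterministic,
with $A-M\succeq\eps I$ almost surely. Then, with probability at least
$1-Cn^2\exp(-c\eps^9n)$,
\[
H\preceq(1+\eps)A+N\,\E[M(A-M)^{-1}M]+C\eps I .
\]
\end{lemma}

\begin{proof}
Put $S:=M+M(A-M)^{-1}M$, and let $S_k$ be its value at $(X_k,Y_k)$. We will
construct positive definite matrices $T_k$ that differ from
$(1+\eps)A+k\,\E S-\sum_{i\le k}M_i$ by small corrections. The parameters are
\[
\gamma:=\eps^5,\qquad\theta:=c_1\eps^3n,\qquad\lambda:=\gamma\theta/2,\qquad
\delta:=\eps/m,\qquad\kappa:=2\tau/\eps,
\]
where $c_1$ is a small universal constant. They satisfy
\[
\kappa\theta\le2c_1,\qquad\kappa^2\theta=4c_1\delta,\qquad N\delta\le\eps,\qquad
\kappa/\gamma\le\eps/8,\qquad\lambda\ge2 .
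\]

\step{Step 1: an exponential moment.}
For $D\succeq0$ let $\chi(D):=(2/\eps)\tr U^\top DU$, and write $\chi_k(D)$ when
$U=U_k$. We have $S=UWU^\top$, where $W=J+JU^\top(A-M)^{-1}UJ$ has norm at most
$2/\eps$. Hence $VSV^\top$ has nuclear norm at most $\chi(V^\top V)$ for every
matrix $V$. In particular $|\tr DS|\le\chi(D)$. By Lemma~\ref{lem:quad}(b),
$\|\chi(D)\|_{\psi_1}\le\kappa\tr\Gamma D$, and therefore
$\E S\succeq-\kappa\Gamma$. We claim that
\begin{equation}\label{eq:onestep}
\E\exp\Big(\tr D(S-\E S-\delta\Gamma)+5\min\{\chi(D),\chi(D)^2\}\Big)\le1
\qquad\text{if }D\succeq0,\ \tr\Gamma D\le\theta .
\end{equation}
Indeed, let $\beta:=\kappa\tr\Gamma D\le2c_1$ and
$Z:=\tr D(S-\E S)+5\min\{\chi(D),\chi(D)^2\}$. Then $|Z|\le6\chi(D)+\beta$ and
$\E Z\le C\beta^2$. For small $c_1$, the inequality $e^Z\le1+Z+Z^2e^{|Z|}$ gives
\[
\log\E e^Z\le C\beta^2\le C\kappa^2\theta\tr\Gamma D\le\delta\tr\Gamma D .
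\]

\step{Step 2: a potential.}
For $T\succ\gamma\Gamma$ define
\[
\Phi(T):=\log\frac{\det T}{\det(T-\gamma\Gamma)}
=\int_0^\gamma\tr\Gamma(T-s\Gamma)^{-1}\,ds,\qquad
D_T:=(T-\gamma\Gamma)^{-1}-T^{-1}.
\]
The function $\Phi$ is nonnegative and convex, with gradient $-D_T\preceq0$. We
have $\Gamma^{1/2}D_T\Gamma^{1/2}=h(\Gamma^{-1/2}T\Gamma^{-1/2})$, where
$h(x)=(x-\gamma)^{-1}-x^{-1}$ decreases from $\infty$ to $0$ on
$(\gamma,\infty)$. Thus $D_{T+t\Gamma}$ decreases continuously to zero as $t$
grows, and $\|\Gamma^{1/2}D_{T+t\Gamma}\Gamma^{1/2}\|\le1/t$ for $t>0$.

Suppose that $T'\succ0$, $T'^{-1}\preceq T^{-1}+T^{-1}ST^{-1}$ and
$\chi(D_T)\le1/2$. Then
\begin{equation}\label{eq:potential}
T'\succ\gamma\Gamma,\qquad\Phi(T')\le\Phi(T)+\tr D_TS+\chi(D_T)^2 .
\end{equation}
To see this, put $V:=(\gamma\Gamma)^{-1}-T^{-1}\succ0$. Then
$\Phi(T)=-\log\det(\gamma\Gamma V)$ and $D_T=T^{-1}V^{-1}T^{-1}$. By Step 1, the
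matrix $Z:=V^{-1/2}T^{-1}ST^{-1}V^{-1/2}$ has nuclear norm at most
$\chi(D_T)\le1/2$. Hence
$(\gamma\Gamma)^{-1}-T'^{-1}\succeq V^{1/2}(I-Z)V^{1/2}\succ0$, and
$\Phi(T')-\Phi(T)\le-\log\det(I-Z)\le\tr Z+\tr Z^2$. This proves
\eqref{eq:potential}.

\step{Step 3: the construction.}
Let $T_0:=(1+\eps)A\succ\gamma\Gamma$. Suppose that $T_{k-1}\succ\gamma\Gamma$ has
been defined. Let $s_k$ be the least nonnegative number for which
\[
\widehat T_k:=T_{k-1}+\E S+(\delta+s_k)\Gamma
\quad\text{satisfies}\quad
\widehat T_k\succ\gamma\Gamma,\quad\tr\Gamma D_{\widehat T_k}\le\theta .
\]
It exists by Step 2, and the last inequality is an equality if $s_k>0$. Put
$R_k:=\widehat T_k^{-1}$ and $D_k:=D_{\widehat T_k}$. These objects depend only on
the first $k-1$ observations.

Now reveal $U_k$. Let $t_k$ be the least $t\ge0$ with
$\chi_k(D_{\widehat T_k+t\Gamma})\le1/2$, and let
\[
\Theta_k:=\max_{0\ne x\in\operatorname{range}U_k}
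\frac{\langle x,R_kx\rangle}{\langle x,A^{-1}x\rangle},\qquad
\zeta_k:=\Theta_k^2\|M_k\|^2\one_{\{\Theta_k>1\}},
\]
with $\Theta_k=0$ if $U_k=0$. If $\zeta_k>\eps^2/4$, stop. Otherwise define
\begin{equation}\label{eq:update}
T_k:=\widehat T_k+t_k\Gamma-M_k+2\,\one_{\{\Theta_k>1\}}M_kR_kM_k .
\end{equation}
Let $\iota_k$ be the indicator that $T_k$ is defined. For steps that are never
reached, set $s_k=t_k=\zeta_k=0$.

We claim that, when $\iota_k=1$, we have $T_k\succ0$ and
\begin{equation}\label{eq:key}
T_k^{-1}\preceq R+RS_kR\qquad\text{for }R=(\widehat T_k+t\Gamma)^{-1},\
0\le t\le t_k .
\end{equation}
Note that $R\preceq R_k$. If $\Theta_k\le1$, then
$U_k^\top RU_k\preceq U_k^\top A^{-1}U_k$. By Lemma~\ref{lem:two},
$R^{-1}\succ M_k$ and
\[
(R^{-1}-M_k)^{-1}=R+R\big(M_k+M_k(R^{-1}-M_k)^{-1}M_k\big)R\preceq R+RS_kR .
\]
Since $T_k\succeq R^{-1}-M_k$, the claim follows in this case. If $\Theta_k>1$,
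then $Z:=R^{1/2}M_kR^{1/2}$ satisfies $\|Z\|\le\Theta_k\|M_k\|/\eps\le1/2$. So
$(I+Z)^{-1}\preceq I-Z+2Z^2$, which gives
\[
0\prec(R+RM_kR)^{-1}\preceq R^{-1}-M_k+2M_kRM_k\preceq T_k .
\]
Since $M_k\preceq S_k$, the claim follows again. By \eqref{eq:key} with $t=t_k$
and \eqref{eq:potential}, we have $T_k\succ\gamma\Gamma$, so the construction can
continue.

If $\Theta_k>1$, then $\|M_kR_kM_k\|\le\Theta_k\|M_k\|^2/\eps\le\zeta_k/\eps$.
Summing \eqref{eq:update} and using $T_N\succ0$, we find that on $\{\iota_N=1\}$
\begin{equation}\label{eq:sum}
H\preceq(1+\eps)A+N\,\E[M(A-M)^{-1}M]
+\Big(\eps+\sum_kt_k+\sum_ks_k+\frac2\eps\sum_k\zeta_k\Big)I .
\end{equation}
We now bound the three sums. Write $\E_{k-1}$ and $\Pp_{k-1}$ for conditioning on
the first $k-1$ observations.

\step{Step 4: the sum of the $t_k$.}
Suppose that step $k$ is reached. Fix $t\ge0$, and put
$D:=D_{\widehat T_k+t\Gamma}$ and $\nu:=\max\{t,1/\theta\}$. Then
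$\tr\Gamma D\le\theta$ and $\|\Gamma^{1/2}D\Gamma^{1/2}\|\le1/\nu$.
Lemma~\ref{lem:quad}(a), applied to $(4\nu/\tau)D$, gives
\[
\Pp_{k-1}(t_k>t)=\Pp_{k-1}(\tr U_k^\top DU_k>\eps/4)
\le e^{-2\nu/\kappa+\nu\theta}\le e^{-\nu/\kappa}\le e^{-(t+1/\theta)/(2\kappa)} .
\]
Therefore
$\E_{k-1}e^{t_k/(4\kappa)}\le1+e^{-1/(2\kappa\theta)}\le e^{2\kappa\theta}$. Since
$2N\kappa\theta\le8c_1\eps/\kappa$, Markov's inequality yields
\[
\Pp\Big(\sum_kt_k>\eps\Big)\le e^{-\eps/(8\kappa)}\le e^{-\eps^2n/16}.
\]

\step{Step 5: the sum of the $s_k$.}
By convexity of $\Phi$ and the choice of $s_k$,
\[
\Phi(\widehat T_k)\le\Phi(T_{k-1})-\tr D_k(\E S+\delta\Gamma)-\theta s_k .
\]
Write $\chi=\chi_k(D_k)$. When $\iota_k=1$, we also have
\[
\Phi(T_k)\le\Phi(\widehat T_k)+\tr D_kS_k+5\min\{\chi,\chi^2\}.
\]
For $t_k=0$ this follows from \eqref{eq:potential} and \eqref{eq:key}. For $t_k>0$
the same two inequalities give
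$\Phi(T_k)\le\Phi(\widehat T_k+t_k\Gamma)+3/4\le\Phi(\widehat T_k)+3/4$. In that
case $\chi>1/2$, so
$\tr D_kS_k+5\min\{\chi,\chi^2\}\ge5\min\{\chi,\chi^2\}-\chi\ge3/4$.

By these two displays and \eqref{eq:onestep}, the process
$\iota_k\exp(\Phi(T_k)+\theta\sum_{j\le k}s_j)$ is a supermartingale. Moreover
$\Phi(T_0)\le2\gamma\tr(\Gamma)/\eps\le6\eps^4n$. Hence
\[
\Pp\Big(\iota_N=1,\ \sum_ks_k>7\eps/c_1\Big)\le e^{-\eps^4n}.
\]

\step{Step 6: the sum of the $\zeta_k$.}
Convexity of the matrix inverse gives
\[
T_{k-1}^{-1}\succeq R_k+R_k(\widehat T_k-T_{k-1})R_k
\succeq R_k+R_k(\E S+\delta\Gamma)R_k .
\]
Since $\E S\succeq-\kappa\Gamma$ and $R_k\Gamma R_k\preceq R_k/\gamma$, we obtain
the first inequality below. The second holds when $\iota_k=1$, by \eqref{eq:key}
with $t=0$:
\begin{equation}\label{eq:super}
(1-\eps/8)R_k\preceq T_{k-1}^{-1},\qquad
T_k^{-1}\preceq T_{k-1}^{-1}+R_k(S_k-\E S-\delta\Gamma)R_k .
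\end{equation}
Fix a deterministic $x$ with $\langle x,A^{-1}x\rangle=1$. Put
$y_k:=\langle x,T_k^{-1}x\rangle$ and $D:=\lambda R_kxx^\top R_k/y_{k-1}$. Then
$\tr\Gamma D\le2\lambda/\gamma=\theta$. When $\iota_k=1$,
\[
(y_k/y_{k-1})^\lambda\le\exp\big(\lambda(y_k-y_{k-1})/y_{k-1}\big)
\le\exp\big(\tr D(S_k-\E S-\delta\Gamma)\big).
\]
By \eqref{eq:onestep}, $\iota_ky_k^\lambda$ is a supermartingale. It starts at
$(1+\eps)^{-\lambda}$, so \eqref{eq:super} gives
\begin{equation}\label{eq:direction}
\E\big[\iota_{k-1}\langle x,R_kx\rangle^\lambda\big]
\le\big((1+\eps)(1-\eps/8)\big)^{-\lambda}.
\end{equation}

Now condition on $U_k$, which is independent of $\iota_{k-1}$ and $R_k$. Its range
has dimension at most two; equip it with the inner product
$\langle x,A^{-1}y\rangle$. Choose at most $C/\eps$ unit vectors in this space so
that every line through the origin makes an angle at most $\eps/4$ with one of
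them. Since $R_k\succeq0$, one of these vectors satisfies
$\langle x,R_kx\rangle\ge(1-\eps/8)\Theta_k$. As
$(1+\eps)(1-\eps/8)^2\ge1+\eps/2$, it follows from \eqref{eq:direction} that
\[
\E\big[\iota_{k-1}\Theta_k^\lambda\,\big|\,U_k\big]
\le\frac C\eps(1+\eps/2)^{-\lambda}\le\frac C\eps\exp(-c\eps^9n).
\]
We have $\zeta_k\le\iota_{k-1}\Theta_k^\lambda\|U_k\|^4$ and
$N\,\E\|U\|^4\lesssim n$. Therefore
\[
\Pp\Big(\sum_k\zeta_k>\eps^2/4\Big)\le Cn\eps^{-3}\exp(-c\eps^9n).
\]
Outside this event the construction never stops. The lemma follows from
\eqref{eq:sum} and Steps 4--6.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We may assume that $\mu(B)^N\ge e^{-v}$, so that $N\mu(B^c)\le v$. Let $A$ be as
in \eqref{eq:adm}; in particular $A\preceq z_0I$. Put
$B':=B\cap\{\|U\|\le1\}$, and let $H'$ be the matrix $H$ formed from
$(X,Y)\one_{B'}$. Lemma~\ref{lem:barrier} applies to this vector and the matrix
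$A+\eps I$. With \eqref{eq:adm} and \eqref{eq:absorb}, it gives
$\|H'\|\le z+C\eps$ with probability at least $1-e^{-v}$. By
Lemma~\ref{lem:quad}(c), $\Pp(\Omega_B\setminus\Omega_{B'})\le e^{-v}$. On
$\Omega_{B'}$, Lemma~\ref{lem:quad}(d) gives
\[
\|H-H'\|=N\|\E M\one_{B'^c}\|\lesssim((v+1)/n)^{1/2}\le\eps.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:lower}

We turn to the converse: apart from a rare event, a sample with small error is
contained in an admissible set.

\begin{proposition}\label{prop:lower}
Let $0\le z\le z_0$ and suppose that $\Pp(\|H\|\le z)\ge3e^{-v}$. Then there is a
$(z+C\eps)$-admissible set $B$ such that
$\Pp(\{\|H\|\le z\}\setminus\Omega_B)\le2e^{-v}$ and $N\mu(B^c)\le v$.
\end{proposition}

\begin{proof}
Let $B':=\{\|U\|\le1\}$, and let $H'$ be formed from $(X,Y)\one_{B'}$. By
Lemma~\ref{lem:quad}(c) and (d), $\Pp(\Omega_{B'})\ge1-e^{-v}$ and
$\|H-H'\|\le\eps$ on $\Omega_{B'}$. Hence $\Pp(\|H'\|\le z+\eps)\ge2e^{-v}$. Apply
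Lemma~\ref{lem:converse} below to the truncated vector at level $z+\eps$, and let
$B$ be the intersection of the resulting set with $B'$. Then $B$ is
$(z+C\eps)$-admissible for the original vector, and the first bound holds. That
bound implies $\mu(B)^N\ge e^{-v}$, which gives the second.
\end{proof}

\begin{lemma}\label{lem:converse}
Suppose that $\|U\|\le1$ almost surely. Let $0\le z\le z_0+1$, and suppose that
$\Omega:=\{\|H\|\le z\}$ has probability at least $2e^{-v}$. Then there is a
$(z+C\eps)$-admissible set $B$ with $\Pp(\Omega\setminus\Omega_B)\le e^{-v}$.
\end{lemma}

\begin{proof}
The matrix in \eqref{eq:adm} will be
\[
A:=G^{-1},\qquad G:=\E\big[((z+\eps)I-H)^{-1}\,\big|\,\Omega\big].
\]
Note that $\eps I\preceq A\preceq(2z+\eps)I$. Put $\eta:=\eps^6$,
$w:=z+\eps+\mathrm i\eta$, and
\[
R:=(wI-H)^{-1},\qquad R':=(wI-H+M_1)^{-1},\qquad W:=J+JU_1^\top RU_1J .
\]
Both resolvents are complex symmetric with norm at most $1/\eta$, and $R'$ is
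independent of the first observation. The resolvent identity gives
\begin{equation}\label{eq:resolvent}
R-R'=R'U_1WU_1^\top R',\qquad W=(J-Q')^{-1},\quad\text{where }Q':=U_1^\top R'U_1 .
\end{equation}
For the second formula, use $U_1^\top RU_1=Q'+Q'JU_1^\top RU_1$ to check that
$(J-Q')W=I$.

\step{Step 1: concentration of the resolvent.}
Fix real unit vectors $x,y$. We have $\|W\|\le2/\eta$. By \eqref{eq:resolvent} and
Lemma~\ref{lem:quad}(b), the variable $x^\top(R-R')y$ has $\psi_1$ norm at most
$2\tau/\eta^3$, conditionally on all observations except the first. In
particular,
\begin{equation}\label{eq:means}
\|\E R-\E R'\|\lesssim\tau/\eta^3 .
\end{equation}
The same $\psi_1$ bound holds for the removal of any other observation. By
Jensen's inequality, the Doob martingale differences of $x^\top Ry$ therefore have
conditional $\psi_1$ norm at most $\sigma:=4\tau/\eta^3$. Bernstein's inequality
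bounds the probability that a sum of $N$ such complex differences exceeds $t$ in
modulus by $4\exp(-c\min\{t^2/(N\sigma^2),t/\sigma\})$. (The proof of
\cite[Theorem 2.8.1]{Ver} applies with conditional expectations.) Thus
\begin{equation}\label{eq:conc}
\Pp\big(|x^\top(R-\E R)y|>\eps^4\big)\le4\exp(-c\eps^{44}n)=:\beta .
\end{equation}
The same argument gives \eqref{eq:conc} for $R'$.

On $\Omega$, the matrix $R$ is within $\eta/\eps^2=\eps^4$ of
$((z+\eps)I-H)^{-1}$. Also, by \eqref{eq:conc} and \eqref{eq:absorb},
\[
\big|x^\top(\E[R\,|\,\Omega]-\E R)y\big|\le\eps^4+\frac{2\beta}{\eta\,\Pp(\Omega)}
\le2\eps^4 .
\]
With \eqref{eq:means}, this proves the first bound below. The second follows
because $G$ is real:
\begin{equation}\label{eq:G}
\|\E R-G\|+\|\E R'-G\|\lesssim\eps^4,\qquad
\E\|R'y\|^2=\frac{|\operatorname{Im}\E\,y^\top R'y|}{\eta}\lesssim\eps^{-2}.
\end{equation}
Let $Q:=U_1^\top GU_1$ and $\cG:=\{\|Q'-Q\|\le C\eps^4\|U_1\|^2\}$. Apply
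\eqref{eq:conc} for $R'$ to the normalized nonzero columns of $U_1$. For a
suitable $C$, we get $\Pp(\cG^c\,|\,X_1,Y_1)\le4\beta$.

\step{Step 2: the set $B$.}
Let $B$ be the set of values of $(X_1,Y_1)$ for which
\[
\rho(Q)<1\qquad\text{and}\qquad\|(J-Q)^{-1}\|\le4/\eps .
\]
By Lemma~\ref{lem:two}, $A\succ M$ on $B$. We claim that $(X_1,Y_1)\in B$ on
$\Omega\cap\cG$.

On $\Omega$ we have $\|R\|\le1/\eps$ and $\operatorname{Re}R\succeq0$. Hence
$\|W\|\le2/\eps$ and $\operatorname{Re}\tr W\ge0$. On $\Omega\cap\cG$, it follows
from \eqref{eq:resolvent} that $J-Q$ is invertible, $\|(J-Q)^{-1}\|\le4/\eps$, and
$\|(J-Q)^{-1}-W\|\lesssim\eps^2$. In particular, $\rho(Q)\ne1$ and
$\tr(J-Q)^{-1}\ge-C\eps^2$. If $\rho(Q)>1$, then \eqref{eq:inverse} and
$\tr Q\le2/\eps$ would give
\[
\tr(J-Q)^{-1}=-\frac{\tr Q}{(\rho(Q)-1)(1-\rho_-(Q))}
\le-\frac1{1+\tr Q}\le-\frac\eps3,
\]
a contradiction. This proves the claim.

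If $\|U_1\|^2\le\eps/4$, then $\tr Q\le1/2$, and so $(X_1,Y_1)\in B$. Thus
$N\mu(B^c)\le16N\,\E\|U\|^4/\eps^2\lesssim n/\eps^2$. The event $\Omega$ is
invariant under permutations of the sample. So the claim and \eqref{eq:absorb}
give
\[
\Pp(\Omega\setminus\Omega_B)\le N\,\Pp\big(\cG^c\cap\{(X_1,Y_1)\notin B\}\big)
\le4\beta N\mu(B^c)\le e^{-v}.
\]
Consequently $\mu(B)^N\ge e^{-v}$, and in fact $N\mu(B^c)\le v$.

\step{Step 3: admissibility.}
Put $\cK:=N\,\E[M(A-M)^{-1}M\one_B]=N\,\E[U_1\Psi(Q)U_1^\top\one_B]$, where
$\one_B$ is evaluated at $(X_1,Y_1)$. Since $\Psi(Q)=(J-Q)^{-1}QJ$, we have
$\|\Psi(Q)\|\le4\|U_1\|^2/\eps^2$ on $B$. By Lemma~\ref{lem:quad}(d),
$\|\cK\|\lesssim\eps^{-2}$.

Take expectations in $I=(wI-H)R$. Using exchangeability, the identity
$M_1R=M_1R'+M_1RM_1R'$, and the independence of $M_1$ and $R'$, we get
\begin{equation}\label{eq:dyson}
I=w\,\E R+N(\E M)(\E R-\E R')-N\,\E\big[U_1(W-J)U_1^\top R'\big].
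\end{equation}
Since $\|\E M\|\le\tau$, \eqref{eq:means} shows that the middle term has norm at
most $CN\tau^2/\eta^3\le\eps$.

To treat the last term, let $\mathcal B:=\cG^c\cup\{(X_1,Y_1)\notin B\}$. Its
probability is at most $4\beta+v/N$. Outside $\mathcal B$, the definitions of $B$
and $\cG$ give $\|W-(J-Q)^{-1}\|\lesssim\eps^2\|U_1\|^2$. We always have
$\|W-J\|\le\|U_1\|^2/\eta$. Therefore
\[
\|W-J-\Psi(Q)\one_B\|\lesssim\|U_1\|^2\big(\eps^2+\eta^{-1}\one_{\mathcal B}\big).
\]
For real unit vectors $x,y$, condition on $R'$ and use Lemma~\ref{lem:quad}(b) and
then \eqref{eq:G}. This gives
\[
\Big\|\,\|U_1\|^2\,\|U_1^\top x\|\,\|U_1^\top R'y\|\,\Big\|_{L_2}
\lesssim n\tau^2\big(\E\|R'y\|^2\big)^{1/2}\lesssim\frac1{m\eps}.
\]
By independence, $N\,\E[U_1\Psi(Q)U_1^\top\one_BR']=\cK\,\E R'$. The
Cauchy--Schwarz inequality now yields
\begin{align*}
\big\|N\,\E[U_1(W-J)U_1^\top R']-\cK\,\E R'\big\|
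&\lesssim\frac N{m\eps}\Big(\eps^2+\eta^{-1}(\beta+v/N)^{1/2}\Big)\\
&\lesssim\eps+\eps^{-7}(\beta+v/n)^{1/2}\lesssim\eps .
\end{align*}
Insert this into \eqref{eq:dyson} and use \eqref{eq:G} to obtain
$\|I-(z+\eps)G+\cK G\|\lesssim\eps$. Multiplying on the right by $A$, whose norm is
at most a universal constant, gives $\|A+\cK-(z+\eps)I\|\lesssim\eps$. Hence $B$ is
$(z+C\eps)$-admissible.
\end{proof}

\section{Gaussian Case}

In this section $(X,Y)$ is jointly Gaussian. The matrix $U^\top A^{-1}U$ then
concentrates around $Q_A$, which reduces \eqref{eq:adm} to \eqref{eq:Lambda}.

\begin{proposition}\label{prop:gauss}
We have $F(\Lambda+C\eps)\ge1-e^{-v}$ and $F(\Lambda-C\eps)\le e^{-v}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:Lambda} below and \eqref{eq:scale}, $\Lambda\lesssim1$. Given
$0\prec A_0\preceq(\Lambda+1)I$, put
\[
A:=(1+\eps)A_0+\eps I,\qquad Q:=U^\top A^{-1}U,\qquad
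B_A:=\{\|Q-Q_A\|\le\eps^3\}.
\]
Then $\|A-A_0\|\lesssim\eps$ and $\|Q_A\|\le3/\eps$.

The covariance of $(X,Y)/\sqrt N$ is dominated by
$2\diag(\Sigma_X,\Sigma_Y)/N\preceq\tau\Gamma$. So each entry of $Q$ has the form
$g^\top Vg$, where $g$ is standard Gaussian, $\|V\|\le\tau/\eps$, and the
Frobenius norm satisfies $\|V\|_F^2\le3n\tau^2/\eps^2$. The Hanson--Wright
inequality \cite[Theorem 6.2.1]{Ver} states that
\[
\Pp(|g^\top Vg-\tr V|>t)\le2\exp\big(-c\min\{t^2/\|V\|_F^2,\,t/\|V\|\}\big).
\]
It follows that
\begin{equation}\label{eq:HW}
\E\|Q-Q_A\|^2\lesssim\frac1{\eps^2m},\qquad
N\mu(B_A^c)\le Cm\exp(-c\eps^8\sqrt{nm})\le e^{-v}.
\end{equation}
In the last step we used $c\eps^8\sqrt{nm}\ge\sqrt m+c\eps^8n/2$ and
\eqref{eq:absorb}.

Let $B\subset B_A$ be a nonempty Borel set with $N\mu(B^c)\le v+1$, and assume that
\begin{equation}\label{eq:either}
\rho(Q_A)\le(1+\eps)^{-1}\qquad\text{or}\qquad
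\rho(Q)\le(1+\eps)^{-1}\ \text{on }B .
\end{equation}
At each point of $B$, formula \eqref{eq:inverse} shows that one of $J-Q_A$ and
$J-Q$ has an inverse of norm $O(\eps^{-2})$. Since $\|Q-Q_A\|\le\eps^3$, the same
is true along the whole segment between them. In particular, $\rho$ does not take
the value $1$ on the segment from $Q_A$ to $Q$. Hence $\rho(Q_A)<1$ and
$\|\Psi(Q_A)\|\lesssim\eps^{-2}$, and on $B$ we have $A\succ M$ and
$\|\Psi(Q)-\Psi(Q_A)\|\lesssim\eps^{-4}\|Q-Q_A\|$. By Lemma~\ref{lem:two},
Lemma~\ref{lem:quad}(b), \eqref{eq:HW} and the Cauchy--Schwarz inequality,
\begin{align}
N\big\|\E[M(A-M)^{-1}M\one_B]-\E\,U\Psi(Q_A)U^\top\big\|
&\lesssim N\tau\big(\eps^{-5}m^{-1/2}+\eps^{-2}\mu(B^c)^{1/2}\big)\notag\\
&\lesssim\eps^{-5}n^{-1/2}+\eps^{-2}(v/n)^{1/2}\lesssim\eps .\label{eq:swap}
\end{align}

For the first assertion, let $A_0$ be feasible in \eqref{eq:Lambda} with value at
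most $\Lambda+\eps$. Then $Q_A\preceq Q_{A_0}/(1+\eps)$. By Lemma~\ref{lem:two},
the first alternative in \eqref{eq:either} holds and
$\Psi(Q_A)\preceq\Psi(Q_{A_0})$. So \eqref{eq:swap} shows that $B_A$ is
$(\Lambda+C\eps)$-admissible, and \eqref{eq:HW} gives $\mu(B_A)^N\ge1-e^{-v}$.

For the second assertion, suppose that $z\le\Lambda$ and $F(z)>e^{-v}$. Take a
$z$-admissible set $B'$ with $\mu(B')^N>e^{-v}$, and let $A_0$ be its matrix in
\eqref{eq:adm}. By \eqref{eq:HW}, the set $B:=B'\cap B_A$ is nonempty and
$N\mu(B^c)\le v+1$. Since $A_0\succ M$ on $B$, Lemma~\ref{lem:two} gives the second
alternative in \eqref{eq:either}. Hence $A$ is feasible in \eqref{eq:Lambda}. By
\eqref{eq:swap} and \eqref{eq:adm}, its value is at most $z+C\eps$. Therefore
$z\ge\Lambda-C\eps$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
We have
\[
\big(\max\{p,q\}^2+p^2q^2\big)^{1/2}
\le\frac{\Lambda}{(\|\Sigma_X\|\|\Sigma_Y\|)^{1/2}}\le p+q+pq .
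\]
In particular, \eqref{eq:constants} holds.
\end{lemma}

\begin{proof}
For this proof, rescale so that $\|\Sigma_X\|=\|\Sigma_Y\|=1$. Take
$A:=\diag(p(1+q)I_{d_X},\,q(1+p)I_{d_Y})$. Then
$Q_A=\diag(p/(1+q),\,q/(1+p))$, so $\rho(Q_A)<1$. By \eqref{eq:inverse},
\[
\Psi(Q_A)=\begin{pmatrix}q&0\\0&p\end{pmatrix}
-\frac{pq}{1+p+q}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}
\preceq\begin{pmatrix}q&0\\0&p\end{pmatrix}.
\]
Hence $\Lambda\le\lambda_{\max}(A+\diag(q\Sigma_X,p\Sigma_Y))=p+q+pq$.

Conversely, let $A$ be feasible with value $z$. Then $A\preceq zI$, so
$Q_A\succeq\diag(p^2,q^2)/z$. Lemma~\ref{lem:two} gives $z>pq$. The same lemma
and the upper left block of the objective give
\[
z\ge\Psi(Q_A)_{11}\ge\frac{q^2/z}{1-p^2q^2/z^2}.
\]
That is, $z^2\ge q^2+p^2q^2$. The lower right block gives $z^2\ge p^2+p^2q^2$.
Finally, if $p\ge q$, then
$p+q+pq\le p(2+q)\le\sqrt5\,p\sqrt{1+q^2}$, and the case $q\ge p$ is symmetric.
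\end{proof}

\end{document}
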